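\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Convex Restriction for Robust Model Predictive Control Is Tight up to a Factor Independent of the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the conservatism of convex restriction in robust nonlinear model predictive control. The method bounds the nonlinearity by its worst case at every time step, although no trajectory need attain all of these bounds. We prove that the resulting loss does not accumulate with the horizon. For two-sided envelopes of degree $p\geq2$, the smallest self-mapping tube lies within the exact reachable bounds of the model whose disturbances and envelopes are multiplied by a constant. This constant depends only on $p$ and the number of states $n$, and no stability or step-size assumption is needed. For every $p>2$, the best constant is of order exactly $n$, and the worst ratio of the true robustness margin to the certified one is of order exactly $n^{p/(p-1)}$. For quadratic envelopes, this ratio lies between $\Omega(n^2)$ and $n^{O(n)}$.
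\end{abstract}

\section{Introduction}

Robust Model Predictive Control (MPC) enforces safety by enclosing the disturbed trajectories in a tube. For nonlinear systems, a common construction propagates the linearized dynamics exactly and treats the remainder as an additional disturbance, whose size depends on the tube. Lee, Turitsyn, and Slotine \cite{LTS20} gave this construction a form that is jointly convex in the tube and the control, called convex restriction. Similar treatments of the remainder appear in reachability analysis \cite{ASB08} and nonlinear system level synthesis \cite{Leeman23}.

These methods replace the maximum of a sum by a sum of maxima, a step identified in \cite{LTS19} as a source of conservatism. The disturbance that makes the remainder large at one time may make it small at another, but the tube is charged for both. The excess then passes through the nonlinearity again at later steps. One might expect the certified margin to fall arbitrarily far below the true margin on long horizons. The vehicle experiment in \cite{LTS20} showed no such deterioration. We ask whether this holds for every system.

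The tubes in \cite{LTS19,Leeman23} are known to be exact for linear dynamics. For time-invariant plants on an infinite horizon, the $\ell_1$ small-gain test is exact against norm-bounded perturbations with memory \cite{KP91}. A remainder, in contrast, is limited by the current state alone. Boyd and Doyle \cite{BD87} showed that the peak and RMS gains of a stable time-invariant scalar system of order $n$ differ by a factor of at most $2n+1$. Gaussian rounding bounds the conservatism of semidefinite relaxations of static problems \cite{Nes98,BTN02}. In those problems the uncertainty set is fixed, whereas here each choice of the uncertainty changes what is available later. We know of no earlier bound for these nonlinear tubes that is uniform in the horizon.

Our benchmark is the exact reachable set of all systems that have the given linearization and obey the given envelopes. No sound method using only this information can improve on it. We make three contributions.
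\begin{enumerate}
\item We bound the conservatism in terms of the state dimension and the degree $p\geq2$ of the envelopes alone. The result applies to every control, not only to the nominal one.
\item For $p>2$, we show that an inflation linear in the dimension suffices. The proof uses a time-varying form of the Boyd--Doyle inequality.
\item We construct systems that require linear inflation. This determines the order for $p>2$. For $p=2$, the order in the dimension remains open.
\end{enumerate}

Section II describes the model and the certificate. Section III states the results. Section IV constructs the trajectories behind the upper bounds, Section V gives the examples, and Section VI concludes. Proofs are collected in the Appendix.

\section{Problem Statement and Preliminaries}

Absolute values and inequalities of vectors and matrices are entrywise. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\theta\|_\Sigma^2=\theta^T\Sigma\theta$.

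\subsection{System Dynamics around the Nominal Trajectory}

Let $x_t\in\R^n$ and $u_t$ be deviations from a nominal trajectory. After explicit time discretization, $x_0=w_0$ and
\begin{equation}
x_t=A_tx_{t-1}+B_tu_t+w_t+g_t,\quad t=1,\ldots,N,
\label{eq:dyn}
\end{equation}
where $w_t$ is the disturbance and $g_t$ is the nonlinear residual. The matrices are arbitrary. The tube will bound the outputs $z_t=C_tx_t$, where $C_t$ may have any number of rows. The choice $C_t=I$ gives the tube of \cite{LTS20}, and general outputs appear in \cite{LTS19}.

Let $\Phi_{ts}=A_t\cdots A_{s+1}$, with $\Phi_{tt}=I$, and let $K_{ts}=C_t\Phi_{ts}$. We write $\bar x_t$ for the solution of \eqref{eq:dyn} with $w=g=0$, and $c_t=C_t\bar x_t$.

\subsection{Modeling Envelopes, Uncertainty, and Safety}

\begin{assumption}\label{as:env}
For a fixed $p\geq2$, the residual satisfies $|g_t|\leq q_t(z_{t-1},u_t)$, where
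\[
q_{t,k}(z,u)=a_{t,k}(u)+\textstyle\sum_iL_{t,ki}|z_i|^p ,
\]
$L_{t,ki}\geq0$, and $a_{t,k}$ is convex and nonnegative.
\end{assumption}

The case $p=2$ includes the envelope $\frac L2(\|x\|^2+\|u\|^2)$ given by a Lipschitz Jacobian, which is the per-step form of \cite[Corollary 1]{LTS20}. The case $p=3$ arises when second derivatives vanish at the nominal point, as in $|\sin z-z|\leq|z|^3/6$.

\begin{assumption}\label{as:unc}
The disturbances range independently over $w_t\in\gamma\mathcal W_t$. Each $\mathcal W_t$ is a zonotope centered at the origin or a Hausdorff limit of such sets.
\end{assumption}

Boxes, ellipsoids, and their products and linear images are of this type. Safety means $z_t\in\mathcal X_t$ for all $t$, where $\mathcal X_t$ is a product of intervals, possibly unbounded. A half-space separating the state from an obstacle is included by adding its normal as a row of $C_t$.

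\begin{definition}
Fix a control $\mathbf u$ and $\Lambda\geq1$. A solution of \eqref{eq:dyn} is \emph{$\Lambda$-admissible} if $w_t\in\Lambda\gamma\mathcal W_t$ and $|g_t|\leq\Lambda q_t(z_{t-1},u_t)$ for all $t$. The states of these solutions at time $t$ form the set $\mathcal R_t(\Lambda)$. The controls for which all these solutions are safe form the set $\mathcal U(\Lambda)$.
\end{definition}

Every $1$-admissible trajectory is produced by a memoryless residual $g_{t,k}=\sigma_{t,k}q_{t,k}$ with constants $\sigma_{t,k}\in[-1,1]$. Thus $\mathcal U(1)$ is exactly the set of controls that are robust for every system consistent with the envelopes.

\subsection{Convex Restriction and Its Smallest Tube}

Let $K^+=\max\{K,0\}$ and $K^-=\min\{K,0\}$. Let $\xi_t$ be the entrywise maximum of $\sum_{s\leq t}K_{ts}w_s$ over $w_s\in\gamma\mathcal W_s$. In our notation, the self-mapping conditions of \cite{LTS20} are
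\begin{equation}
\begin{aligned}
&g_t^u\geq q_t(z,u_t),\quad g_t^\ell\leq-q_t(z,u_t)\quad\forall z\in[z^\ell_{t-1},z^u_{t-1}],\\
&c_t+\textstyle\sum_{s=1}^t(K_{ts}^+g_s^u+K_{ts}^-g_s^\ell)+\xi_t\leq z_t^u,\\
&c_t+\textstyle\sum_{s=1}^t(K_{ts}^+g_s^\ell+K_{ts}^-g_s^u)-\xi_t\geq z_t^\ell .
\end{aligned}
\label{eq:cr}
\end{equation}
The convex restriction $\mathcal U_{\rm cr}$ consists of the controls for which \eqref{eq:cr} has a solution with $[z_t^\ell,z_t^u]\subseteq\mathcal X_t$ for all $t$.

Starting from $\bar q_0=0$, define
\begin{equation}
\begin{aligned}
r_t&=\xi_t+\textstyle\sum_{s\leq t}|K_{ts}|\bar q_s,\\
\bar q_{t+1}&=q_{t+1}(|c_t|+r_t,u_{t+1}),\\
\mathcal Z_t&=\bar x_t+\textstyle\sum_{s\leq t}\Phi_{ts}\big(\gamma\mathcal W_s+[-\bar q_s,\bar q_s]\big).
\end{aligned}
\label{eq:tube}
\end{equation}

\begin{lemma}\label{lem:least}
The boxes $[c_t-r_t,c_t+r_t]$ form the smallest tube satisfying \eqref{eq:cr}. They are the interval hulls of $C_t\mathcal Z_t$, and $\mathcal R_t(1)\subseteq\mathcal Z_t$.
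\end{lemma}
\begin{proof}
These boxes satisfy \eqref{eq:cr} with $g^u=-g^\ell=\bar q$. If another solution contains them before time $t$, then $g_s^u\geq\bar q_s$ and $g_s^\ell\leq-\bar q_s$ for $s\leq t$, so it contains them at time $t$. The hull statement follows from \eqref{eq:tube}. By induction on $t$, a $1$-admissible trajectory has $|g_t|\leq\bar q_t$ and $x_t\in\mathcal Z_t$.
\end{proof}

\section{Tightness of Convex Restriction}

We seek a factor $\Lambda$ such that, for every control and every $t$,
\begin{equation}
\conv\mathcal R_t(1)\ \subseteq\ \mathcal Z_t\ \subseteq\ \conv\mathcal R_t(\Lambda).
\label{eq:main}
\end{equation}

\subsection{Bounds Independent of the Horizon}

The next two theorems hold for every horizon and all data satisfying Assumptions \ref{as:env} and \ref{as:unc}.

\begin{theorem}\label{thm:all}
For $p\geq2$, the inclusions \eqref{eq:main} hold with $\Lambda=2^{p+1}(8n)^{10n}$.
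\end{theorem}

\begin{theorem}\label{thm:lin}
For $p>2$, the inclusions \eqref{eq:main} hold with $\Lambda=O_p(n)$, where the implied constant depends only on $p$.
\end{theorem}

The proofs are in Appendices \ref{ap:all} and \ref{ap:lin}.

\subsection{Control Actions and Robustness Margins}

To define margins, suppose that $a_{t,k}(0)=0$ and $0\in\mathcal X_t$. The true margin $\gamma^\star$ of the nominal control is the supremum of $\gamma$ such that $0\in\mathcal U(1)$. The certified margin $\gamma_{\rm cr}$ is the supremum of $\gamma$ such that $0\in\mathcal U_{\rm cr}$.

\begin{corollary}\label{cor:margin}
With $\Lambda$ as in either theorem,
\[
\mathcal U(\Lambda)\subseteq\mathcal U_{\rm cr}\subseteq\mathcal U(1),\qquad
\gamma_{\rm cr}\leq\gamma^\star\leq\Lambda^{p/(p-1)}\gamma_{\rm cr}.
\]
\end{corollary}
\begin{proof}
A box containing $C_t\mathcal R_t(\Lambda)$ contains the interval hull of $C_t\mathcal Z_t$, so Lemma \ref{lem:least} gives the inclusions. Let $\mathbf u=0$ and $\mu=\Lambda^{1/(p-1)}$. Then $\mu\Lambda q_t(z,0)=q_t(\mu z,0)$. If $x$ is $\Lambda$-admissible at level $\gamma$, then $\mu x$ is $1$-admissible at level $\mu\Lambda\gamma$. When $\mu\Lambda\gamma<\gamma^\star$, the trajectory $\mu x$ is safe, and hence so is $x$. Therefore $0\in\mathcal U(\Lambda)\subseteq\mathcal U_{\rm cr}$.
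\end{proof}

\begin{theorem}\label{thm:low}
For every $p\geq2$ and $n\geq1$, there is a system with at most $n$ states, $C_t=I$, and interval disturbances such that $\gamma^\star/\gamma_{\rm cr}=\Omega_p(n^{p/(p-1)})$.
\end{theorem}

The system is given in Section V. By the proof of Corollary \ref{cor:margin}, any factor for which \eqref{eq:main} always holds in dimension $n$ is $\Omega_p(n)$. Thus Theorem \ref{thm:lin} and its margin bound are sharp in order.

\begin{remark}
The upper bounds also hold when each $q_{t,k}$ is a maximum of finitely many functions as in Assumption \ref{as:env}. Keeping only the function that is active in \eqref{eq:tube} preserves $\mathcal Z_t$ and can only shrink $\mathcal R_t(\Lambda)$. This covers envelopes proportional to $\|z\|_\infty^2$, as used in \cite{Leeman23}. A fixed static feedback can be absorbed into $A_t$ and $C_t$.
\end{remark}

\section{Construction of Worst-Case Trajectories}

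\subsection{Representation by Scalar Channels}\label{sec:chan}

Fix $\mathbf u$. The set $\mathcal Z_t$ depends continuously on the matrices and disturbance sets. When these data converge, admissible trajectories stay bounded and their limits are admissible. It therefore suffices to prove \eqref{eq:main} for invertible $A_t$ and zonotopes $\mathcal W_t$.

Introduce one \emph{channel} $j$ for each generator of $\gamma\mathcal W_t$ and each entry of $g_t$, and call $s(j)=t$ its time. Let $b_j$ be $\Phi_{t0}^{-1}$ times the generator or the corresponding unit vector. Then
\begin{equation}
x_t=\bar x_t+\Phi_{t0}\textstyle\sum_{s(j)\leq t}d_jb_j,
\label{eq:chan}
\end{equation}
and the admissible trajectories are those generated by scalars
\[
|d_j|\leq\Lambda q_j(z_{s(j)-1}),\qquad q_j(z)=a_j+\textstyle\sum_iL_{ji}|z_i|^p.
\]
Disturbance channels have $q_j\equiv1$. The set $\mathcal Z_t$ is generated by $|d_j|\leq\bar q_j$, where $\bar q_j=q_j(|c_{s(j)-1}|+r_{s(j)-1})$. If $\theta_{t,i}^T$ is row $i$ of $C_t\Phi_{t0}$, then
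\begin{equation}
r_{t,i}=\textstyle\sum_{s(j)\leq t}\bar q_j|\theta_{t,i}^Tb_j|.
\label{eq:r}
\end{equation}

\subsection{Deferred Choice of Signs}\label{sec:bins}

Independent random signs for the $d_j$ would lose a factor growing with $N$. Signs must therefore be coordinated across time. However, a later amplitude depends on the state, which depends on the earlier signs.

We resolve this by fixing each amplitude immediately and choosing its coefficient in installments. Set
\[
\varepsilon=\frac1{8n},\quad\lambda_k=\frac{\varepsilon^{10k}}2,\quad
d_j=m_j\sum_{k\geq0}\lambda_k\sigma_{jk},
\]
where $m_j\geq0$ and $|\sigma_{jk}|\leq1$, so that $|d_j|\leq m_j$. A channel is in \emph{bin} $k$ if exactly its first $k$ signs have been chosen. The current content of the bin defines
\[
h_k(\theta)=\textstyle\sum_{j\in\text{bin }k}m_j|\theta^Tb_j|.
\]
A vector $y$ records the part of $\sum d_jb_j$ already chosen, and a matrix $\Sigma\succ0$ accumulates its conditional covariances. Bin $k$ is \emph{full} if $\lambda_kh_k(\theta)>\varepsilon\|\theta\|_\Sigma$ for some $\theta$.

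For a full bin, there is a symmetric law of signs such that $Y=\sum_{j\in\text{bin }k}\sigma_{jk}m_jb_j$ satisfies
\begin{equation}
\E(\theta^TY)^2\geq h_k(\theta)^2/n\quad\text{for all }\theta.
\label{eq:design}
\end{equation}
This is the optimal design argument of \cite{KW60}. Maximize the determinant of $Q=\E YY^T$ on the span of the vectors $m_jb_j$. Optimality gives $v^TQ^{-1}v\leq n$ for every signed sum $v$, and Cauchy--Schwarz gives \eqref{eq:design}. A global random sign makes the law symmetric.

\begin{algorithm}[ht]
\caption{Deferred choice of signs, with parameter $\eta>0$}
\label{alg}
\begin{algorithmic}
\STATE Draw $y$ uniformly from $\{\pm\eta\}^n$ and set $\Sigma=\eta^2I$
\FOR{round $t=0,1,\ldots$}
\STATE Put the channels with $s(j)=t$ in bin $0$; set $k=0$
\WHILE{bin $k$ is full}
\STATE Draw its signs as in \eqref{eq:design}, with covariance $Q$ of $Y$
\STATE $y\leftarrow y+\lambda_kY$, \ $\Sigma\leftarrow\Sigma+\lambda_k^2Q$
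\STATE Move its channels to bin $k+1$; $k\leftarrow k+1$
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call one pass through the inner loop of Algorithm \ref{alg} a \emph{flush}. The bookkeeping resembles the cascade reduction of zonotopes \cite{Kuhn98}, although here it constructs trajectories. The following lemma is the reason that the horizon does not appear in Theorem \ref{thm:all}.

\begin{lemma}\label{lem:depth}
For any sequence of vectors $m_jb_j\in\R^n$, bin $n$ is never flushed.
\end{lemma}

The proof, in Appendix \ref{ap:depth}, shows that $\Sigma$ grows in at least $k+1$ dimensions while bin $k$ is filled and flushed. The statement is deterministic, so amplitudes may depend on earlier draws.

\subsection{Exact Matching of Moments}

For Theorem \ref{thm:lin}, we first replace the signs by vectors. Give each row $i$ of a matrix $G$ a time $t(i)$ and each column $j$ a time $s(j)$. We call $G$ \emph{causal of order $n$} if $G_{ij}=0$ for $s(j)>t(i)$, and every block $(G_{ij})_{t(i)\geq k\geq s(j)}$ has rank at most $n$. Diagonal scalings preserve this property. The next lemma is a time-varying counterpart of \cite{BD87}.

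\begin{lemma}\label{lem:abs}
If $G$ is causal of order $n$, then $\|\,|G|\,\|\leq2n\|G\|$. Moreover, there are vectors $\nu_j$ with $\|\nu_j\|\leq1$ such that
\[
\Big\|\sum_jG_{ij}\nu_j\Big\|\geq\frac1{2n}\sum_j|G_{ij}|\quad\text{for every row }i.
\]
\end{lemma}

We then realize these vectors as first moments of a random admissible trajectory. Let $\omega$ be a standard Gaussian vector of any dimension, and let $\phi=(1,\omega)$.

\begin{lemma}\label{lem:mom}
For $p>2$, there is $\kappa_p<\infty$, depending only on $p$, such that every bounded random variable $Z$ and unit vector $v$ satisfy
\[
\|\E[Z\phi]\|^p\leq\kappa_p\,\E\big[|Z|^p\,|v^T\phi|\big].
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{ap:lemmas}. The second uses the integrability of $|x|^{-1/(p-1)}$ at zero, which fails for $p=2$.

\section{Examples}

\subsection{A System with Large Conservatism}\label{sec:low}

We use a causal variant of the dyadic shifts of \cite{Pet00}. Let $T=2^{J+1}$. For a dyadic interval $I\subseteq\{0,\ldots,T-1\}$ with left and right halves $I_-$ and $I_+$, put $\chi_I=1_{I_-}-1_{I_+}$. For $d\in\R^T$, put $\alpha_I=\chi_I^Td/|I|$ and define
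\[
Hd=\textstyle\sum_{|I|\geq4}\alpha_{I_-}\chi_{I_+}.
\]

\begin{lemma}\label{lem:haar}
The row sums of $|H|$ have mean $J/2$. For $p\geq2$, the operator norm of $H$ on $\ell_p$ is at most a constant $\beta_p$ independent of $J$.
\end{lemma}

The proof is in Appendix \ref{ap:low}. The entries of $Hd$ can be computed in time order with $J$ linear registers, one for each interval length. A register is reset at the start of $I$, accumulates $\alpha_{I_-}$ during $I_-$, and holds this value during $I_+$.

Fix $M\geq1$, and put $J_k=2^{M-k}$ and $T_k=2^{J_k+1}$. We define runs of stages $0,\ldots,M$ recursively.
\begin{itemize}
\item A run of stage $0$ overwrites one state with a fresh disturbance in $[-\gamma,\gamma]$, which is its output.
\item Stage $k\geq1$ has $J_k$ registers, a probe, and an accumulator. A run resets the accumulator and calls stage $k-1$ a total of $T_k$ times, receiving outputs $d_0,d_1,\ldots$. After call $\tau$, it updates the registers and loads $(Hd)_\tau$ into the probe, using $J=J_k$. In the next step, the accumulator receives a residual with envelope $|\text{probe}|^p/T_k$. The final value of the accumulator is the output.
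\end{itemize}
Each operation is one step of \eqref{eq:dyn}. States not involved are held, and all other disturbances and envelopes vanish. The system performs one run of stage $M$, and safety requires its output to lie in $(-1,1)$. It has $1+\sum_k(J_k+2)=2^M+2M\leq2^{M+1}$ states. Appendix \ref{ap:low} shows that it proves Theorem \ref{thm:low}.

\subsection{Necessity of the Assumptions}

The framework of \cite{LTS20} also allows one-sided envelopes and a single ellipsoid over the whole horizon. No uniform factor exists in either case.

\begin{example}
Let $|x_0|\leq1$, $x_1\in[0,x_0^2]$, and $x_2-x_1\in[-hx_1^2,0]$ with $h>0$. Every self-mapping tube contains $-h$ at time $2$. After inflation by $\Lambda$, we have $0\leq x_1\leq\Lambda^3$, so $x_2\geq0$ whenever $h\leq\Lambda^{-4}$.
\end{example}

\begin{example}
Let $x_{t,1}=w_t$ with $\sum_tw_t^2\leq1$. Let $x_{0,2}=0$ and $|x_{t,2}-x_{t-1,2}|\leq x_{t-1,1}^2$. The tube for $x_{N,2}$ has radius $N$, while $|x_{N,2}|\leq\Lambda^3$ after inflation.
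\end{example}

\section{Conclusion}

For two-sided envelopes and stepwise disturbance bounds, the conservatism of convex restriction relative to the envelope model is bounded independently of the horizon. The optimal inflation is linear in the dimension for every degree above two. For quadratic envelopes, our constant is too large for numerical use, and we have not decided whether a polynomial one suffices. The results do not measure the loss from choosing loose envelopes for a known system, and they do not cover implicit discretization.

\appendix

\subsection{Proof of Lemma \ref{lem:depth}}\label{ap:depth}

\begin{proof}
Put $\delta=\varepsilon^2/(8n^2)=8\varepsilon^4$. For a subspace $V$ and $0\prec\Sigma\preceq\Sigma'$, let
\[
D_V(\Sigma,\Sigma')=\log\frac{\det(\Sigma'|_V)}{\det(\Sigma|_V)},
\]
where the quadratic forms are restricted to $V$, and $D_{\{0\}}=0$. This quantity is nonnegative and additive over consecutive updates.

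The \emph{period} of a flush of bin $k$ begins at the end of the round in which that bin was previously flushed, or at initialization if there is no such round. It ends just after the flush. We claim that over every such period, for $k\leq n$,
\begin{equation}
D_V\geq(n+1-k)\delta\quad\text{if }V\text{ has codimension }k.
\label{eq:claim}
\end{equation}
For $k=n$ this would give $0\geq\delta$, so the claim proves the lemma.

For $k=0$, the only update in the period is the flush itself. By fullness and \eqref{eq:design}, it multiplies $\|\theta\|_\Sigma^2$ by at least $1+\varepsilon^2/n$ for some $\theta$. Hence $D_{\R^n}\geq\varepsilon^2/(2n)\geq(n+1)\delta$.

Assume \eqref{eq:claim} for some $k<n$, and consider a period of bin $k+1$. It consists of $R\geq1$ consecutive periods of bin $k$, followed by the final flush. Indeed, a round that flushes bin $k+1$ also flushes bin $k$, and a flush of bin $k$ ends its round unless bin $k+1$ is flushed next.

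Let $\Sigma_0\preceq\cdots\preceq\Sigma_R$ be the matrices at the boundaries of these periods, and let $\Sigma_+$ be the matrix after the final flush. Write $\|\cdot\|_i$ and $\|\cdot\|_+$ for their norms, and $h$ for $h_{k+1}$ just before the final flush. The bin then holds the $R$ batches flushed from bin $k$. Applying \eqref{eq:design} to these batches, and then to the final flush, gives for all $v$
\begin{align}
\lambda_kh(v)&\leq\sqrt n\,\textstyle\sum_{i=1}^R\|v\|_i,\label{eq:h1}\\
\lambda_{k+1}^2h(v)^2&\leq n\,(\|v\|_+^2-\|v\|_0^2).\label{eq:h2}
\end{align}
By fullness, there is $\theta$ with $\|\theta\|_R=1$ and $\lambda_{k+1}h(\theta)>\varepsilon$.

Suppose that $D_V(\Sigma_0,\Sigma_+)<(n-k)\delta$ for some $V$ of codimension $k+1$. The eigenvalues of $\Sigma_+|_V$ relative to $\Sigma_0|_V$ are at least one, and their product is less than $e^{n\delta}$. Thus
\begin{equation}
\|v\|_+^2\leq(1+2n\delta)\|v\|_0^2\leq2\|v\|_0^2,\quad v\in V.
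\label{eq:slow}
\end{equation}
Let $v_i$ be the point of $V$ nearest to $\theta$ in $\|\cdot\|_i$, and let $\Delta_i=\|\theta-v_i\|_i$. If $\theta\notin V$, the Gram determinant formula gives
\[
2\log\frac{\Delta_i}{\Delta_{i-1}}=(D_{V+\R\theta}-D_V)(\Sigma_{i-1},\Sigma_i)\geq\delta,
\]
where we applied \eqref{eq:claim} to $V+\R\theta$. Since $\Delta_R\leq1$, we obtain $\Delta_i\leq e^{-\delta(R-i)/2}$. This also holds if $\theta\in V$.

By Pythagoras, $\|v_l-v_{l-1}\|_{l-1}\leq\|\theta-v_l\|_{l-1}\leq\Delta_l$. By \eqref{eq:slow}, $\|v_l-v_{l-1}\|_i\leq2\Delta_l$ for every $i$. Hence $\|\theta-v_0\|_i\leq3\sum_{l=1}^i\Delta_l$ for $i\geq1$, and
\[
\sum_{i=1}^R\|\theta-v_0\|_i\leq\frac3{(1-e^{-\delta/2})^2}\leq\frac{27}{\delta^2}.
\]
Now \eqref{eq:h1} gives
\[
\lambda_{k+1}h(\theta-v_0)\leq27\sqrt n\,\varepsilon^{10}/\delta^2\leq\varepsilon/2.
\]
Since $\|v_0\|_0\leq\|\theta\|_0\leq1$, \eqref{eq:h2} and \eqref{eq:slow} give $\lambda_{k+1}h(v_0)\leq n\sqrt{2\delta}=\varepsilon/2$. As $h$ is a seminorm, $\lambda_{k+1}h(\theta)\leq\varepsilon$. This contradiction proves \eqref{eq:claim} for $k+1$.
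\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}\label{ap:all}

\begin{proof}
Run Algorithm \ref{alg}, treating the initial value of $y$ as an extra perturbation of $x_0$. Let $y_t,\Sigma_t$ be the values after round $t$. Choose the amplitudes by
\begin{align*}
\underline z_{t,i}&=\max\big\{|c_{t,i}+\theta_{t,i}^Ty_t|-\tfrac12\|\theta_{t,i}\|_{\Sigma_t},\,0\big\},\\
m_j&=\Lambda q_j(\underline z_{s(j)-1}),\qquad\Lambda=2^p/\lambda_n.
\end{align*}
This is the $\Lambda$ in the theorem. Each $m_j$ is known when channel $j$ arrives, and $m_j=\Lambda$ for disturbance channels.

\emph{Admissibility.} No bin is full after a round: flushed bins are empty, the next bin has passed its test, and higher bins are unchanged while $\Sigma$ has not decreased. By Lemma \ref{lem:depth}, only bins $0,\ldots,n$ are occupied. Therefore
\begin{equation}
2\lambda_n\!\sum_{s(j)\leq t}\!m_j|\theta^Tb_j|
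\leq\sum_{k=0}^n2\lambda_kh_k(\theta)\leq\tfrac12\|\theta\|_{\Sigma_t},
\label{eq:open}
\end{equation}
since $2(n+1)\varepsilon\leq\frac12$. For a channel in bin $k$, the undecided part of $d_j$ is at most $2\lambda_km_j$ in modulus. By \eqref{eq:open}, $|z_t|\geq\underline z_t$ however the remaining signs are chosen. Every completion thus satisfies $|d_j|\leq m_j\leq\Lambda q_j(z_{s(j)-1})$.

\emph{Mean amplitudes.} We show by induction on $s(j)$ that
\begin{equation}
\E m_j\geq\bar q_j/\lambda_n.
\label{eq:amp}
\end{equation}
This is clear for $s(j)=0$. Suppose that it holds through time $t$. The process has finitely many outcomes. Each increment of $y$ has conditional mean zero, and its conditional covariance is added to $\Sigma$. Hence $\E y_t=0$ and $\E y_ty_t^T=\E\Sigma_t$.

Fix an output $i$, omit the subscripts $t,i$, and let $S^2=\E\|\theta\|_{\Sigma_t}^2$. By \eqref{eq:open}, \eqref{eq:amp}, and \eqref{eq:r}, we have $S\geq4r$. The triangle inequality in $L^2$ gives
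\begin{align*}
(\E\underline z^p)^{1/p}\geq(\E\underline z^2)^{1/2}
&\geq\sqrt{c^2+S^2}-\tfrac12S\\
&\geq\tfrac35|c|+\tfrac3{10}S\geq\tfrac12(|c|+r).
\end{align*}
For $s(j)=t+1$, it follows that $\E m_j\geq\Lambda2^{-p}\bar q_j$, which is \eqref{eq:amp}.

\emph{Support functions.} Fix $t$ and any $\theta$, and stop after round $t$. For each channel $j$ in bin $k$, set $\sigma_{jk}=\sign(\theta^Tb_j)$ and set its later signs to zero. The resulting trajectory satisfies
\[
\theta^T\Phi_{t0}^{-1}(x_t-\bar x_t)\geq\theta^Ty_t+\lambda_n\textstyle\sum_{s(j)\leq t}m_j|\theta^Tb_j|.
\]
By \eqref{eq:amp}, the right side has mean at least $\sum_{s(j)\leq t}\bar q_j|\theta^Tb_j|$. This is the maximum of the left side over $x_t\in\mathcal Z_t$, and some outcome reaches it. Letting $\eta\to0$ and passing to a convergent subsequence gives a point of $\mathcal R_t(\Lambda)$ that reaches it. Since $\theta$ is arbitrary and $\mathcal R_t(\Lambda)$ is compact, $\mathcal Z_t\subseteq\conv\mathcal R_t(\Lambda)$. Lemma \ref{lem:least} gives the other inclusion.
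\end{proof}

\subsection{Proofs of Lemmas \ref{lem:abs} and \ref{lem:mom}}\label{ap:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:abs}]
Let $\alpha,\beta$ be unit vectors with positive entries. Partition $[0,1]$ into intervals $I_i$ of length $\alpha_i^2$, in order of increasing $t(i)$. Partition it also into intervals $I'_j$ of length $\beta_j^2$, in order of increasing $s(j)$. We regard $t$ and $s$ as nondecreasing step functions on $[0,1]$. Put $F(y,x)=G_{ij}/(\alpha_i\beta_j)$ on $I_i\times I'_j$, and $F=0$ outside the unit square. Then
\[
\alpha^T|G|\beta=\iint|F|=\int_0^2\!\!\int|F(\tau-x,x)|\,dx\,d\tau.
\]

Fix $\tau$. Among the points $x$ with $F(\tau-x,x)\neq0$, if any, let $x^*$ maximize $s(x)$, and put $k=s(x^*)$. Each such point satisfies $s(x)\leq k\leq t(\tau-x)$. For $x\leq x^*$, this follows from $t(\tau-x)\geq t(\tau-x^*)\geq k$. For $x>x^*$, it follows from $s(x)=k$ and causality.

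Thus, on this line, $F$ agrees with the kernel formed from the single block $(G_{ij})_{t(i)\geq k\geq s(j)}$. By the singular value decomposition, that kernel is $\sum_{l\leq n}\varsigma_lf_l(y)e_l(x)$, where $0\leq\varsigma_l\leq\|G\|$ and $f_l,e_l$ have unit $L^2$ norm. Cauchy--Schwarz bounds the inner integral by $n\|G\|$. This proves $\|\,|G|\,\|\leq2n\|G\|$.

For the second statement, let $G_i$ be row $i$, let $\mu$ be a probability vector, and put $P=\sum_i\mu_iG_i^TG_i$. Semidefinite duality gives
\[
\max_{X\succeq0,\ X_{jj}\leq1}\tr(PX)=\inf\tr D,
\]
where $D$ ranges over positive definite diagonal matrices with $D\succeq P$. For such $D$, the matrix $\diag(\mu)^{1/2}GD^{-1/2}$ is causal of order $n$ and has norm at most one. Applying its entrywise absolute value to $D^{1/2}\mathbf1$ gives $\sum_i\mu_i\|G_i\|_1^2\leq4n^2\tr D$. Consequently, for every $\mu$,
\[
\max_X\sum_i\mu_i\Big(G_iXG_i^T-\frac{\|G_i\|_1^2}{4n^2}\Big)\geq0.
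\]
By the minimax theorem, one $X$ makes every term in parentheses nonnegative. Take vectors $\nu_j$ with Gram matrix $X$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
The variable $v^T\phi$ is Gaussian with mean $v_0$ and variance $1-v_0^2$. If $v_0^2\leq\frac12$, its density is at most one. Otherwise, $[-\frac14,\frac14]$ has distance at least $0.45$ from the mean, and the density there is at most $(0.45\sqrt{2\pi e})^{-1}<1$. With zero variance there is no mass on this interval. Hence $\mathbb P(|v^T\phi|\leq\tau)\leq4\tau$ for all $\tau>0$. For each $0<b<1$, the moment $\E|v^T\phi|^{-b}$ is therefore bounded uniformly in $v$ and the dimension.

Choose a unit vector $e$ with $\|\E[Z\phi]\|=\E[Ze^T\phi]$. By H\"older's inequality,
\[
\|\E[Z\phi]\|^p\leq\E\big[|Z|^p|v^T\phi|\big]
\left(\E\frac{|e^T\phi|^{p/(p-1)}}{|v^T\phi|^{1/(p-1)}}\right)^{p-1}.
\]
We have $1/(p-1)<1$, and each positive moment of $|e^T\phi|$ is bounded uniformly in $e$. A second application of H\"older's inequality bounds the last factor in terms of $p$ alone.
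\end{proof}

\subsection{Proof of Theorem \ref{thm:lin}}\label{ap:lin}

\begin{proof}
Let $G_{(t,i),j}=\bar q_j\theta_{t,i}^Tb_j$ for $s(j)\leq t$, and let the other entries be zero. This matrix is causal of order $n$, and its absolute row sums are $r_{t,i}$. Take $\nu_j$ from Lemma \ref{lem:abs}, and take $\omega$ of the same dimension. Fix any numbers $\bar d_j$ with $|\bar d_j|\leq\bar q_j$, and put $\Lambda=5\cdot2^{p/2}\kappa_pn$.

We construct bounded random variables $d_j$, in time order, that are $\Lambda$-admissible and satisfy
\begin{equation}
\E[d_j\phi]=(\bar d_j,\ 4n\bar q_j\nu_j).
\label{eq:match}
\end{equation}
Suppose that this has been done through time $t$. Then $|\E z_{t,i}|\geq|c_{t,i}|-r_{t,i}$ and $\|\E[z_{t,i}\omega]\|\geq2r_{t,i}$, so
\[
\|\E[z_{t,i}\phi]\|\geq(|c_{t,i}|+r_{t,i})/\sqrt2.
\]
For $s(j)=t+1$, the set $\{\E[d\phi]:|d|\leq\Lambda q_j(z_t)\}$ is convex, and it is compact by weak-$*$ compactness. Its support function at a unit vector $v$ is
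\[
\Lambda\,\E\big[q_j(z_t)|v^T\phi|\big]\geq\Lambda2^{-p/2}\bar q_j/\kappa_p=5n\bar q_j.
\]
Here Lemma \ref{lem:mom} is applied to each $z_{t,i}$, and to $Z=1$ for the constant term. The right side of \eqref{eq:match} has norm at most $5n\bar q_j$, so it belongs to this set. The same argument with $q_j\equiv1$ starts the induction at time zero.

The point of $\mathcal Z_t$ generated by $\bar d$ is now $\E x_t$, and $x_t\in\mathcal R_t(\Lambda)$ almost surely. It therefore lies in $\conv\mathcal R_t(\Lambda)$.
\end{proof}

\subsection{Proofs of Lemma \ref{lem:haar} and Theorem \ref{thm:low}}\label{ap:low}

\begin{proof}[Proof of Lemma \ref{lem:haar}]
For fixed $\tau$, the sets $I_-$ with $\tau\in I_+$ are disjoint, and each contributes one to row sum $\tau$ of $|H|$. Each of the $J$ lengths contributes for half of the rows.

We use two standard martingale inequalities \cite{Bur73}. For $1<p<\infty$, the $L^p$ norm of $\sum\alpha_I\chi_I$ is equivalent to that of $(\sum\alpha_I^21_I)^{1/2}$, with constants depending only on $p$. For a filtration $(\mathcal F_l)$, nonnegative $f_l$, and $b\geq1$, we have $\|\sum\E[f_l|\mathcal F_l]\|_b\leq b\|\sum f_l\|_b$.

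The conditional expectation of $2\cdot1_{I_-}$ on the dyadic partition containing $I$ is $1_I\geq1_{I_+}$. The second inequality with $b=p/2$ therefore gives
\[
\big\|\textstyle\sum\alpha_{I_-}^21_{I_+}\big\|_{p/2}\leq p\,\big\|\sum\alpha_{I_-}^21_{I_-}\big\|_{p/2}.
\]
Apply the first inequality to $Hd$ and to $d$ minus its mean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
For $n<4$, a scalar linear system with ratio one suffices. Otherwise, use the system of Section \ref{sec:low} with $M=\lfloor\log_2n\rfloor-1$, so that $2^M\geq n/4$.

Let $R_k$ be the radius in \eqref{eq:tube} of the output of a run of stage $k$. Different calls use disjoint channels, so the probe after call $\tau$ has radius $R_{k-1}\sum_s|H_{\tau s}|$. Lemma \ref{lem:haar} and Jensen's inequality give
\[
R_0=\gamma,\qquad R_k\geq(J_kR_{k-1}/2)^p.
\]
Along a $1$-admissible trajectory, the output of stage $k$ has modulus at most $T_k^{-1}\sum_\tau|(Hd)_\tau|^p$. By Lemma \ref{lem:haar} and induction, it is at most $\hat R_k$, where
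\[
\hat R_0=\gamma,\qquad\hat R_k=(\beta_p\hat R_{k-1})^p.
\]
Both $R_M$ and $\hat R_M$ are homogeneous of degree $p^M$ in $\gamma$. Hence
\begin{align*}
\log\frac{\gamma^\star}{\gamma_{\rm cr}}
&\geq p^{-M}\log\frac{R_M}{\hat R_M}
\geq\sum_{k=1}^Mp^{1-k}\log\frac{2^{M-k}}{2\beta_p}\\
&\geq\frac p{p-1}\,M\log2-O_p(1),
\end{align*}
which proves the theorem.
\end{proof}

\end{document}
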